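# Goal-oriented error control for arbitrary quantities of interest in pointwise state constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual-weighted error representation is derived for every bounded linear quantity of interest in the distributed control of Poisson's equation with a pointwise state bound, in two and three dimensions. It rests on a quadratic equation for the optimal state and involves neither the unknown multiplier nor the active set. For moderately smooth data and any $H^2$-conforming approximation with energy error at most $\eta$, it yields a corrected goal value with a guaranteed error bound. Under strict complementarity and a nondegeneracy condition, this bound is $o(\eta)$ for every goal, with no assumption on the shape or regularity of the active set. For smooth nondegenerate configurations and goals that are smooth near the active set, the bound is $O(\eta^{12/7})$ if the active set is a domain and $O(\eta^2)$ if it is a closed hypersurface.

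**AMS subject classifications.** 49K20, 49M25, 65N15, 65N30, 35R35

**Key words.** a posteriori error estimate, dual weighted residuals, pointwise state constraints, quantity of interest, free boundary

## 1. Introduction

We study a posteriori error estimation for the model problem

$$
\left\{\begin{array}{ll}\text{minimize}& J(y,u)=\frac12\|y-z\|_0^2+\frac\alpha2\|u\|_0^2,\\[2pt] \text{subject to}& -\Delta y=u+f\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\quad y\le b\ \text{ in }\Omega .\end{array}\right.\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain which is convex or of class $C^{1,1}$, and $\Gamma=\partial\Omega$. Throughout, $\alpha>0$, $z,f\in L^2(\Omega)$, and

$$
b\in H^2(\Omega),\qquad b|_\Gamma>0,\qquad c:=\Delta b+f\in H^1(\Omega).\tag{1.1}
$$

The states belong to $H:=H^2(\Omega)\cap H_0^1(\Omega)$. The unique solution $(y^*,u^*)$ is characterized by the existence of a finite measure $\lambda^*$ with

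$$
\langle\lambda^*,\psi\rangle=(z-y^*,\psi)+\alpha(u^*,\Delta\psi)\qquad\forall\psi\in H,\tag{1.2a}
$$

$$
\lambda^*\ge0,\qquad w^*:=b-y^*\ge0,\qquad\langle\lambda^*,w^*\rangle=0;\tag{1.2b}
$$

see [6]. The active set $\mathcal A:=\{w^*=0\}$ is a compact subset of $\Omega$, which we assume to be nonempty.

For smooth equations, the dual weighted residual method [2] expresses the error in a quantity of interest, or goal, as a computable residual plus a remainder of higher order. Hintermüller and Hoppe [15] carried this program over to (P) with the cost $J$ as the goal; see also [3, 13] and, for barrier methods, [23]. Their representation contains a mismatch in complementarity, which depends on the unknown $\lambda^*$ and $y^*$. They approximate it case by case, assuming as in [4] that $\mathcal A$ is a union of smooth domains (the regular case) or a curve (the nonregular case).

General goals have been treated for control constraints [22] and for problems without inequalities [9]. For (P), reliable bounds on the control error are available [21], and they bound the error in any goal with the same order. We are not aware of a rigorous estimator for general goals whose remainder is of higher order.

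The present paper provides one. It starts from the fact that the state touches the bound tangentially, so that formally

$$
w^*\lambda^*=0,\qquad \nabla w^*\,\lambda^*=0 .
$$

After elimination of $\lambda^*$ and an integration by parts, these relations become one equation $F(y^*)=0$. It is quadratic in the state, makes sense on all of $H$, and contains no inequality. Its dual weights are a scalar function and a vector field. Given any $\tilde y\in H$ with energy error at most $\eta$, we prove the following.

1. Under (1.1) alone, the weighted residual $F(\tilde y)$ represents the error in any goal $G\in H^*$ up to a remainder with a guaranteed a posteriori bound (Theorem 2.2).
2. With optimized weights this bound is $o(\eta)$, provided strict complementarity (S) and a nondegeneracy condition (N) hold (Theorem 3.2). Nothing is assumed about the geometry of $\mathcal A$. Condition (N) holds, for instance, if $b$ is affine, $f=0$, and $z$ is continuous and exceeds $b$ on $\mathcal A$. Given (N), condition (S) is also necessary, and (S) holds for almost every continuous target (Proposition 3.7).
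3. For goals that are smooth near $\mathcal A$, the bound is $O(\eta^{12/7})$ in a smooth nondegenerate version of the regular case, and $O(\eta^2)$ in such a version of the nonregular case (Theorems 3.9 and 3.10).

The second statement is the main result. It amounts to a uniqueness theorem for the linearization of a fourth order free boundary problem about an arbitrary free boundary.

Several ingredients have precursors. For finitely many contact points, the two relations above underlie local reduction in semi-infinite programming [14]. Their linearization contains a curvature term of the kind studied abstractly in [8]. Residuals of domain variations are used as configurational forces in computational mechanics [18], and correcting a goal by a weighted residual is the method of [20].

Section 2 derives the error representation, and section 3 estimates its remainder. Section 4 describes its use in an adaptive loop.

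**Notation.** We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product and $\|\cdot\|_k$ for the $H^k$-norm. The form $a(\varphi,\psi):=\alpha(\Delta\varphi,\Delta\psi)+(\varphi,\psi)$ induces the energy norm $\|\cdot\|_a$ on $H$, which is equivalent to $\|\cdot\|_2$. The dual norm is $\|\cdot\|_*$. Since $n\le3$, $H^2$ is an algebra of continuous functions. "Quasi everywhere" (q.e.) refers to the $H^1$-capacity. Functions in $H^1$ are identified with their precise representatives, and q.e. point is a Lebesgue point [1, 10]. Constants hidden in $\lesssim$ may depend on the data and on $y^*$, and in sections 3.5 and 3.6 on the goal.

## 2. Dual-weighted error representation

For $y\in H$ put $u=-\Delta y-f$ and $w=b-y$, so that $\Delta w=u+c$. Define $\Lambda(y)\in H^*$ by

$$
\langle\Lambda(y),\psi\rangle:=(z-y,\psi)+\alpha(u,\Delta\psi).
$$

Then $\Lambda(y^*)=\lambda^*$ and $\Lambda(y+e)=\Lambda(y)-a(e,\cdot)$.

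Let $Z$ be the space of weights $\zeta=(\rho,\xi)$, where $\rho\in H$ and $\xi\in W^{2,\infty}(\Omega)^n$ has compact support. We set

$$
\begin{aligned}F(y;\zeta):={}&(z-y,\rho w+\xi\cdot\nabla w)-\tfrac\alpha2(u^2,\operatorname{div}\xi)\\&+\alpha\big(u,\ \Delta(\rho w)+2\nabla\xi:D^2w+\Delta\xi\cdot\nabla w+\xi\cdot\nabla c\big).\end{aligned}\tag{2.1}
$$

If $w\in H^3_{\rm loc}(\Omega)$, then $(u,\xi\cdot\nabla u)=-\frac12(u^2,\operatorname{div}\xi)$, and hence

$$
F(y;\zeta)=\langle\Lambda(y),\rho w+\xi\cdot\nabla w\rangle .\tag{2.2}
$$

**Lemma 2.1.** *We have $F(y^*;\zeta)=0$ for all $\zeta\in Z$.*

*Proof.* For $\xi=0$ this follows from (1.2). By linearity and mollification it remains to treat $\rho=0$ and smooth $\xi$. Let $\Phi_t=\mathrm{id}+t\xi$. The state $y_t=b-w^*\circ\Phi_t$ is feasible for small $t$ of either sign, and its control is $u_t=\Delta(w^*\circ\Phi_t)-c$. In $L^2(\Omega)$ we have $y_t=y^*-t\,\xi\cdot\nabla w^*+o(t)$ and

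$$
u_t\circ\Phi_t^{-1}=u^*+t\,(2\nabla\xi:D^2w^*+\Delta\xi\cdot\nabla w^*+\xi\cdot\nabla c)+o(t).
$$

Moreover, $\det D\Phi_t^{-1}=1-t\operatorname{div}\xi+O(t^2)$ uniformly. A change of variables in $\|u_t\|_0^2$ shows that $F(y^*;\zeta)$ is the derivative of $J(y_t,u_t)$ at its minimum $t=0$. ∎

Since $F$ is quadratic in $y$,

$$
F(y+e;\zeta)=F(y;\zeta)+\langle F'(y;\zeta),e\rangle+N(e;\zeta),\tag{2.3}
$$

where

$$
N(e;\zeta)=(e,\rho e+\xi\cdot\nabla e)+\alpha\big(\Delta e,\Delta(\rho e)+2\nabla\xi:D^2e+\Delta\xi\cdot\nabla e\big)-\tfrac\alpha2\big((\Delta e)^2,\operatorname{div}\xi\big).
$$

We put $\|\zeta\|_Z:=C_0(\|\rho\|_2+\|\xi\|_{W^{2,\infty}})$, with $C_0=C_0(\Omega,\alpha)$ so large that the first of the following inequalities holds. The second follows by polarization:

$$
|N(e;\zeta)|\le\|\zeta\|_Z\|e\|_a^2,\qquad\|F'(y+e;\zeta)-F'(y;\zeta)\|_*\le2\|\zeta\|_Z\|e\|_a .\tag{2.4}
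$$

**Theorem 2.2.** *Let $G\in H^*$, $\tilde y\in H$, $\zeta\in Z$, and $e=y^*-\tilde y$. Then*

$$
G(y^*)-G(\tilde y)=F(\tilde y;\zeta)+\langle G+F'(\tilde y;\zeta),e\rangle+N(e;\zeta).\tag{2.5}
$$

*In particular, if $\|e\|_a\le\eta$, then*

$$
|G(y^*)-G(\tilde y)-F(\tilde y;\zeta)|\le\beta(\zeta):=\eta\,\|G+F'(\tilde y;\zeta)\|_*+\eta^2\|\zeta\|_Z .\tag{2.6}
$$

*Proof.* Insert $y=\tilde y$ in (2.3). The left-hand side vanishes by Lemma 2.1. Adding $G(e)$ gives (2.5), and (2.4) gives (2.6). ∎

**Remark 2.1.** A suitable $\eta$ is supplied by the usual monotonicity argument. If $\tilde y\le b$ and $\tilde\lambda\ge0$ is any finite measure, then $\|e\|_a^2=\langle\Lambda(\tilde y)-\lambda^*,e\rangle\le\langle\Lambda(\tilde y)-\tilde\lambda,e\rangle+\langle\tilde\lambda,b-\tilde y\rangle$. Hence one may take

$$
\eta=\|\Lambda(\tilde y)-\tilde\lambda\|_*+\langle\tilde\lambda,b-\tilde y\rangle^{1/2}.
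$$

The dual norms here and in (2.6) are energy norms of solutions of linear, unconstrained problems with known right-hand sides. Any upper bounds may be substituted for them.

**Remark 2.2.** If $\tilde w=b-\tilde y\in H^3_{\rm loc}(\Omega)$, then (2.2) gives

$$
F(\tilde y;\zeta)=\langle\Lambda(\tilde y)-\tilde\lambda,\ \rho\tilde w+\xi\cdot\nabla\tilde w\rangle+\langle\tilde\lambda,\rho\tilde w\rangle+\langle\tilde\lambda,\xi\cdot\nabla\tilde w\rangle .
$$

The first term is a standard weighted residual. The other two take the place of the mismatch in [15], and they are computable. The last one measures the failure of tangency at the discrete contact points.

## 3. The dual problem and the size of the remainder

Define the bounded linear operator $T:Z\to H^*$ by $T\zeta:=-F'(y^*;\zeta)$. The dual problem is $T\zeta=G$. We do not need to solve it exactly, and we measure its approximate solvability by

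$$
\kappa_G(t):=\inf_{\zeta\in Z}\big(\|G-T\zeta\|_*+t\|\zeta\|_Z\big).
$$

**Lemma 3.1.** *If $\|y^*-\tilde y\|_a\le\eta$, then $\frac13\eta\,\kappa_G(\eta)\le\inf_Z\beta\le3\eta\,\kappa_G(\eta)$.*

*Proof.* By (2.4), $\|F'(\tilde y;\zeta)+T\zeta\|_*\le2\eta\|\zeta\|_Z$. Both inequalities follow from the triangle inequality. ∎

Thus the remainder bound is of higher order precisely when $G$ lies in the closure of $T(Z)$.

From now on we write $w=w^*$, $\lambda=\lambda^*$ and $v=\Delta w$. Let

$$
q:=z-b-\alpha\Delta c .
$$

By (1.2a), in the sense of distributions,

$$
\Delta v=\alpha^{-1}\lambda+g,\qquad g:=-\alpha^{-1}(q+w).\tag{3.1}
$$

In particular, $q$ is the density of $\lambda$ in the interior of $\mathcal A$. Our assumptions are:

**(S)** $\operatorname{supp}\lambda=\mathcal A$.

**(N)** $q$ is a bounded function near $\mathcal A$, and every point of $\mathcal A$ has a neighborhood in which $\operatorname{ess\,inf}q>0$ or $\operatorname{ess\,inf}\Delta w>0$.

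**Theorem 3.2.** *Assume (S) and (N). Then $T(H\times C_c^\infty(\Omega)^n)$ is dense in $H^*$. Consequently, for every $G\in H^*$,*

$$
\inf_{\zeta\in Z}\beta(\zeta)=o(\eta)\qquad\text{as }\eta\to0 .
$$

*This holds uniformly for all $\tilde y$ with $\|y^*-\tilde y\|_a\le\eta$ and for $G$ in compact subsets of $H^*$.*

The point evaluations $\delta_x$, $x\in\bar\Omega$, form such a compact set. The proof occupies sections 3.1–3.3.

### 3.1. Regularity and sign of $\Delta w$

The first lemma is essentially known [5, 7, 12]. We include the argument.

**Lemma 3.3.** *Let $q$ be bounded near $\mathcal A$. Then $w\in H^3_{\rm loc}(\Omega)$, and $w\in W^{2,\infty}$ near $\mathcal A$. On $\mathcal A$ we have $\nabla w=0$ and $v\ge0$. The measure $\lambda$ vanishes on sets of capacity zero, and*

$$
\int\psi^2\,d\lambda\lesssim\|\psi\|_1^2\qquad\forall\psi\in H^1(\Omega).\tag{3.2}
$$

*Proof.* Let $E$ be the fundamental solution of $\Delta^2$, and let $V$ be the Newtonian (for $n=2$, logarithmic) potential of $\lambda$. Near $\mathcal A$ we have $w-\alpha^{-1}E*\lambda\in C^3$, so that $v+\alpha^{-1}V\in C^1$. For $x\in\mathcal A$,

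$$
0\le\frac1{|\partial B_r|}\int_{\partial B_r(x)}w\,dS=\int_0^r\frac sn\Big(\frac1{|B_s|}\int_{B_s(x)}v\Big)ds .
$$

The means of the superharmonic function $V$ converge to $V(x)$. Therefore $v(x)\ge0$, and $V$ is bounded above on $\operatorname{supp}\lambda$. By the Maria–Frostman maximum principle [16], the same upper bound holds everywhere.

On bounded sets, $|D^2E|$ is dominated by a multiple of the potential kernel plus a constant. Hence $D^2w$ is bounded near $\mathcal A$, and $\nabla w=0$ on $\mathcal A$. A bounded potential has finite energy, so $V\in H^1_{\rm loc}$ and $\lambda$ does not charge sets of capacity zero. This gives $w\in H^3$ near $\mathcal A$. Away from $\mathcal A$, use (1.2a) and $c\in H^1$.

Finally, add a constant so that $V\ge1$ on $\Omega$. For $\psi\in C_c^\infty(\Omega)$,

$$
\int\psi^2V^{-1}d\lambda=\int\nabla V\cdot\nabla(\psi^2/V)\le\int|\nabla\psi|^2 .
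$$

Density and a cutoff give (3.2). ∎

By (2.2), (2.3), (3.2) and the density of $H\cap H^3_{\rm loc}$ in $H$, we obtain

$$
\langle T\zeta,e\rangle=a(e,\varphi_\zeta)+\int(\rho e+\xi\cdot\nabla e)\,d\lambda,\qquad\varphi_\zeta:=\rho w+\xi\cdot\nabla w .\tag{3.3}
$$

The next lemma propagates the sign of $v$ off the active set. It uses a Bernstein function of the type known for biharmonic equations on the whole space [11].

**Lemma 3.4.** *Assume (N). There is an open set $U$ with $\mathcal A\subset U\Subset\Omega$ in which $v\ge0$ and $g\lesssim v$ a.e. Moreover, $v>0$ a.e. in $U\setminus\mathcal A$.*

*Proof.* By compactness it suffices to argue near a point $x_0\in\mathcal A$. If $\operatorname{ess\,inf}v>0$ near $x_0$, there is nothing to prove. Otherwise $g\le-\gamma<0$ in a small ball $B=B_R(x_0)$. It then suffices to show $v\ge0$ near $x_0$, because $\Delta v=g\ne0$ forces $\{v=0\}\cap B\setminus\mathcal A$ to be a null set.

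For $\varepsilon>0$ put

$$
W=w+\varepsilon,\qquad s=\frac{|\nabla w|^2}{W},\qquad P=v-\frac s4,\qquad\mathcal L=W^{-1/2}\operatorname{div}(W^{1/2}\nabla\,\cdot\,).
$$

Then $s\in H^2(B)$ and $P\in H^1(B)\cap L^\infty(B)$. Let $M=D^2w-\nabla w\otimes\nabla w/W$. Let $m=\nabla w\cdot M\nabla w/|\nabla w|^2$, with $m=0$ where $\nabla w=0$. Direct differentiation gives

$$
W\Delta s=2|M|^2+2\nabla w\cdot\nabla v-sv,\qquad\nabla w\cdot\nabla s=s(2m+s).
$$

Substitute $v=P+s/4$ and use $2|M|^2+sm\ge-s^2/8$. Together with (3.1), this yields

$$
\mathcal LP\le\alpha^{-1}\lambda-\gamma-\frac{s^2}{32W}+\frac{sP}{4W}.\tag{3.4}
$$

We use the barrier $\Phi=\sqrt W\,k$ with $k=k_1(\log W)+k_2(x)$. Here $k_1\ge0$ is smooth with $0\le k_1'\le\tau$ and $|k_1''|\le\tau$, where $64\tau^2=\gamma/2$. The function $k_2\in C^2(B)$ is nonnegative, vanishes in $B_{R/2}(x_0)$, and equals $\operatorname{dist}(x,\partial B)^{-2}$ near $\partial B$. Thus $|\Delta k_2|+|\nabla k_2|^{4/3}\lesssim1+k_2^2$. We have

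$$
\mathcal L\Phi=W^{-1/2}\Big[\big(\tfrac k2+k_1'\big)v+\big(\tfrac12k_1'+k_1''\big)s+\tfrac32\nabla w\cdot\nabla k_2\Big]+\sqrt W\,\Delta k_2 .
$$

On the set $\{P+\Phi<0\}$ we have $P<-\sqrt Wk$ and $v<s/4-\sqrt Wk$. Put $\sigma=s/\sqrt W$. On this set, the function part of $\mathcal L(P+\Phi)$, that is, everything except $\alpha^{-1}\lambda$, is at most

$$
-\gamma-\frac{\sigma^2}{32}-\frac{k^2}2+2\tau\sigma+\sqrt W|\Delta k_2|+\tfrac32W^{1/4}\sigma^{1/2}|\nabla k_2| .
$$

Where $W\le1$, Young's inequality bounds this by

$$
-\frac\gamma2-\frac{k_2^2}2+CW^{1/3}(1+k_2^2).
$$

The last expression is nonpositive for $W\le W_0$, with $W_0\in(0,1]$ independent of $\varepsilon$ and $k_1$.

Now choose $k_1$ so that it vanishes on $(-\infty,\log\delta]$ and

$$
\sqrt{W_0}\,k_1(\log W_0)\ge\|v\|_{L^\infty(B)}+\|\nabla w\|_{L^\infty(B)}^2/(4W_0).
$$

This is possible for some small $\delta>0$ independent of $\varepsilon$. Then $P+\Phi\ge0$ where $W\ge W_0$. The same holds near $\partial B$, where $\Phi\to\infty$, and on $\mathcal A$, where $P=v\ge0$.

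Hence $\psi=(P+\Phi)^-$ is a bounded function in $H_0^1(B)$ that vanishes $\lambda$-a.e. Testing with $W^{1/2}\psi$ gives $\int W^{1/2}|\nabla\psi|^2\le0$, so $\psi=0$. Taking $\varepsilon<\delta/2$, we conclude that $v\ge s/4\ge0$ in $B_{R/2}(x_0)\cap\{w<\delta/2\}$. ∎

Lemma 3.4 implies a Hardy inequality. Let $Y\in(H^1\cap L^\infty)^n$ have compact support in $U$. Test (3.1) with $|Y|^2/(v+\varepsilon)$ and absorb the mixed term by Young's inequality. This gives, uniformly in $\varepsilon>0$,

$$
\int\frac{|Y|^2|\nabla v|^2}{(v+\varepsilon)^2}\,dx\lesssim\int\frac{|Y|^2}{v+\varepsilon}\,d\lambda+\|Y\|_1^2 .\tag{3.5}
$$

### 3.2. Functions vanishing on the active set

In this subsection $\mathcal A$ may be any compact set. Let

$$
\mathcal I:=\{\varphi\in H^2(\mathbb R^n):\varphi=0\text{ on }\mathcal A\}.
$$

We use Hedberg's synthesis theorem [1, Theorem 9.1.3] in the following form:

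$$
\text{if }\varphi\in\mathcal I\text{ and }\nabla\varphi=0\text{ q.e. on }\mathcal A,\text{ then }\varphi\text{ lies in the }H^2\text{-closure of }C_c^\infty(\mathbb R^n\setminus\mathcal A).\tag{3.6}
$$

We also use a standard consequence of Mazur's lemma: if $X_j\rightharpoonup X$ in $H^1$ and $X_j$ converges pointwise q.e. on $\mathcal A$, then the pointwise limit equals $X$ q.e. on $\mathcal A$.

**Lemma 3.5.** *Every $\varphi\in H^2(\mathbb R^n)$ is classically differentiable q.e. If $\varphi_1,\varphi_2\in\mathcal I$, then $\nabla\varphi_1$ and $\nabla\varphi_2$ are linearly dependent q.e. on $\mathcal A$.*

*Proof.* Quasi every $x$ is a Lebesgue point of $\nabla\varphi$ and satisfies $r^{2-n}\int_{B_r(x)}|D^2\varphi|^2\to0$; see [10]. On $B_r(x)$, the function $\varphi$ differs by at most $Cr^{2-n/2}\|D^2\varphi\|_{L^2(B_r(x))}$ from an affine function whose gradient is the mean of $\nabla\varphi$. This proves differentiability at $x$.

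Suppose that both functions are differentiable at $x\in\mathcal A$ with independent gradients. For $n=2$, the point $x$ is isolated in $\mathcal A$. For $n=3$, the set $\mathcal A$ lies near $x$ in arbitrarily narrow cones about a line, and such points are covered by countably many Lipschitz curves [17, Chapter 15]. In both cases the exceptional set has capacity zero. ∎

The following lemma allows us to multiply the gradient on $\mathcal A$ by a bounded factor that has no regularity of its own.

**Lemma 3.6.** *Let $\varphi\in\mathcal I$ and $X\in H^1(\mathbb R^n)^n$. Suppose that $X=\vartheta\nabla\varphi$ q.e. on $\mathcal A$ for a scalar function with $|\vartheta|\le1$. Then there is $\tilde\varphi\in\mathcal I$ with $\nabla\tilde\varphi=X$ q.e. on $\mathcal A$ and*

$$
\|\tilde\varphi\|_2\le C(n)\big(\|\varphi\|_2+\|X\|_1\big).
$$

*Proof.* For $p,p'\in\mathbb R^n$ let $\Theta(p,p')=p\cdot p'/\max(|p|,|p'|)^2$, with $\Theta(0,0)=0$. Then $|\Theta|\le1$, and $\Theta(p,\vartheta p)=\vartheta$ for $p\neq0$ and $|\vartheta|\le1$. Since $\Theta$ is homogeneous of degree zero and Lipschitz on the unit sphere,

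$$
|p|\,|\Theta(p,p')-\Theta(\bar p,\bar p')|\le C(|p-\bar p|+|p'-\bar p'|).\tag{3.7}
$$

For dyadic $\delta>0$, take the Whitney cubes of $\mathbb R^n\setminus\mathcal A$ of side at least $\delta$, together with the dyadic cubes of side $\delta$ that they do not cover. Touching cubes have comparable sides $r_Q$, and $\operatorname{dist}(Q,\mathcal A)\le Cr_Q$. Let $\chi_Q$ be an associated smooth partition of unity with $|D^j\chi_Q|\le Cr_Q^{-j}$.

Choose a ball $B_Q\supset Q$ with center in $\mathcal A$ and radius comparable to $r_Q$. Let $p_Q$ and $p_Q'$ be the means of $\nabla\varphi$ and $X$ over $B_Q$, and set

$$
\Theta_\delta=\sum_Q\Theta(p_Q,p_Q')\,\chi_Q .
$$

Let $m_Q$ be the $L^{7/4}$-mean of $|D^2\varphi|+|\nabla X|$ over a fixed dilate of $B_Q$ that contains the balls of all neighboring cubes. Poincaré's inequality and (3.7) give

$$
|D^j\Theta_\delta|\le Cr_Q^{-j}\min\big(1,\ r_Qm_Q/|p_Q|\big)\quad\text{on }Q,\qquad j=1,2 .
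$$

Since $7/4>n/2$ and $\varphi$ vanishes at the center of $B_Q$, the Sobolev–Poincaré inequalities give

$$
\sup_Q|\varphi|\le Cr_Q(|p_Q|+r_Qm_Q),\qquad\|\nabla\varphi\|_{L^2(Q)}\le Cr_Q^{n/2}(|p_Q|+r_Qm_Q).
$$

Consequently,

$$
\|D^2(\Theta_\delta\varphi)\|_{L^2(Q)}\le C\big(\|D^2\varphi\|_{L^2(Q)}+r_Q^{n/2}m_Q\big).
$$

We square, sum over $Q$, and apply the Hardy–Littlewood maximal theorem in $L^{8/7}$. As $|\Theta_\delta|\le1$, this shows that $\Theta_\delta\varphi$ satisfies the asserted bound uniformly in $\delta$.

Let $\tilde\varphi\in\mathcal I$ be a weak accumulation point as $\delta\to0$. Quasi everywhere on $\mathcal A$ we have $\nabla(\Theta_\delta\varphi)=\Theta_\delta\nabla\varphi$. This converges to $X$ at the common Lebesgue points of $\nabla\varphi$ and $X$ where $X=\vartheta\nabla\varphi$. Hence $\nabla\tilde\varphi=X$ q.e. on $\mathcal A$. ∎

### 3.3. Proof of Theorem 3.2

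Let $e\in H$ satisfy $\langle T\zeta,e\rangle=0$ for all $\zeta\in H\times C_c^\infty(\Omega)^n$. By the Hahn–Banach theorem, density follows if we show that $e=0$. Take $U$ from Lemma 3.4, so small that $w\in W^{2,\infty}(U)$. Fix $\chi\in C_c^\infty(U)$ with $\chi=1$ near $\mathcal A$.

*Step 1: the scalar weights.* Let $\psi\in H$ vanish near $\mathcal A$. Then $\rho=\psi/w\in H$, and (3.3) gives $a(e,\psi)=0$. Define

$$
\langle\mu,\varphi\rangle:=a(e,\chi\varphi),\qquad\varphi\in H^2(\mathbb R^n).
$$

By (3.6), $\mu$ annihilates every $\varphi\in\mathcal I$ whose gradient vanishes q.e. on $\mathcal A$. This applies to $\rho w$ for $\rho\in C_c^\infty(\Omega)$, so (3.3) yields $\int\rho e\,d\lambda=0$. By (S) and continuity, $e=0$ on $\mathcal A$. Thus

$$
\varphi_0:=\chi e\in\mathcal I,\qquad\langle\mu,\varphi_0\rangle=\|e\|_a^2 .
$$

*Step 2: a functional on gradients.* If $X\in H^1(\mathbb R^n)^n$ agrees q.e. on $\mathcal A$ with $\nabla\tilde\varphi$ for some $\tilde\varphi\in\mathcal I$, put $\ell(X):=\langle\mu,\tilde\varphi\rangle$. By Step 1, $\ell$ is well defined and linear.

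Fix $\varphi\in\mathcal I$. By Lemma 3.6, $\ell$ is defined on all fields with $X=\vartheta\nabla\varphi$ q.e. on $\mathcal A$ and $|\vartheta|\le1$, and for these

$$
|\ell(X)|\lesssim\|e\|_a\big(\|\varphi\|_2+\|X\|_1\big).\tag{3.8}
$$

If a sequence of such fields $X_j$ converges weakly in $H^1$ to $X$, then

$$
\ell(X_j)\to\ell(X).\tag{3.9}
$$

Indeed, the functions $\tilde\varphi_j$ from Lemma 3.6 are bounded in $H^2$, and each of their weak accumulation points has gradient $X$ q.e. on $\mathcal A$.

*Step 3: the vector weights.* The functions $\varphi_i:=\chi\,\partial_iw$, $1\le i\le n$, belong to $\mathcal I$, and $\nabla\varphi_i\in H^1\cap L^\infty$. For $\xi\in C_c^\infty(U)^n$, formula (3.3) reads

$$
\ell\Big(\sum_i\xi_i\nabla\varphi_i\Big)=-\int\xi\cdot\nabla e\,d\lambda .\tag{3.10}
$$

This extends to all $\xi\in(H^1\cap L^\infty)^n$ with compact support in $U$. To see this, mollify $\xi$. On the left, apply (3.9) to each summand after division by $\|\xi\|_\infty$. On the right, apply (3.2).

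By Lemma 3.5, at q.e. point of $\mathcal A$ where $\nabla e\ne0$, every row of $D^2w$ is a multiple of $\nabla e$. Since $D^2w$ is symmetric and has trace $v$,

$$
D^2w\,\nabla e=v\,\nabla e\qquad\text{q.e. on }\mathcal A.\tag{3.11}
$$

*Step 4: choice of the weight.* For $L,\varepsilon>0$ let

$$
Y=\min\Big(1,\frac L{|\nabla\varphi_0|}\Big)\nabla\varphi_0,\qquad\xi=\frac Y{v+\varepsilon},\qquad X=\frac{v\,Y}{v+\varepsilon}.
$$

Then $\|Y\|_1\lesssim\|e\|_a$. On $\mathcal A$, the field $X$ is a multiple of $\nabla\varphi_0$ with a factor in $[0,1]$, and by (3.11) it agrees q.e. with $\sum_i\xi_i\nabla\varphi_i$. Hence (3.10) gives

$$
-\ell(X)=I:=\int\frac{Y\cdot\nabla e}{v+\varepsilon}\,d\lambda\ \ge\int\frac{|Y|^2}{v+\varepsilon}\,d\lambda\ \ge0 .\tag{3.12}
$$

We have $|\nabla X|\le|\nabla Y|+|Y||\nabla v|/(v+\varepsilon)$. The Hardy inequality (3.5) therefore yields $\|X\|_1\lesssim\|e\|_a+\sqrt I$. By (3.8),

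$$
I\lesssim\|e\|_a\big(\|e\|_a+\sqrt I\big).
$$

Since $I$ is finite, both $I$ and $\|X\|_1$ are bounded independently of $L$ and $\varepsilon$.

Let $L\to\infty$ and $\varepsilon\to0$. Then $X\to\nabla\varphi_0$ a.e., because $v>0$ a.e. in $U\setminus\mathcal A$ and $\nabla\varphi_0=0$ a.e. on $\mathcal A$. Hence $X\rightharpoonup\nabla\varphi_0$ in $H^1$. By (3.9) and (3.12),

$$
\|e\|_a^2=\ell(\nabla\varphi_0)=\lim\ell(X)\le0 .
$$

This proves density, and so $\kappa_G(t)\to0$ as $t\to0$. The convergence is uniform on compact sets because $G\mapsto\kappa_G(t)$ is $1$-Lipschitz. Lemma 3.1 completes the proof. ∎

### 3.4. Strict complementarity and sensitivity

Let $q$ be bounded near $\mathcal A$. By Lemma 3.5, $w$ is twice differentiable at q.e. point of $\mathcal A$. These points are minima, so $D^2w\ge0$ there. Taking $e=\varphi_\zeta$ in (3.3), we find

$$
\langle T\zeta,\varphi_\zeta\rangle=\|\varphi_\zeta\|_a^2+\int\xi\cdot D^2w\,\xi\,d\lambda\ge\|\varphi_\zeta\|_a^2 .\tag{3.13}
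$$

**Proposition 3.7.** (i) *If $q$ is bounded near $\mathcal A$ and $x_0\in\mathcal A\setminus\operatorname{supp}\lambda$, then $\delta_{x_0}$ does not lie in the closure of $T(Z)$.*

(ii) *Fix $\alpha$, $b$ and $f$. Then (S) holds for almost every $z\in C(\bar\Omega)$ with respect to any nondegenerate Gaussian measure.*

*Proof.* Given $x_0\in\mathcal A\setminus\operatorname{supp}\lambda$, choose $0\le\psi\in C_c^\infty(\Omega\setminus\operatorname{supp}\lambda)$ with $\psi(x_0)=1$.

(i) Suppose that $T\zeta_j\to\delta_{x_0}$. Since $\varphi_{\zeta_j}(x_0)=0$, (3.13) gives $\|\varphi_{\zeta_j}\|_a\le\|T\zeta_j-\delta_{x_0}\|_*\to0$. Then $\langle T\zeta_j,\psi\rangle=a(\psi,\varphi_{\zeta_j})\to0$, which contradicts $\psi(x_0)=1$.

(ii) The map $z\mapsto y^*$ is $1$-Lipschitz from $L^2(\Omega)$ to $(H,\|\cdot\|_a)$. A Lipschitz map from a separable Banach space to a Hilbert space is Gâteaux differentiable outside a Gaussian null set [19]. Suppose that (S) fails at a point $z$ of differentiability.

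The nonnegative function $z\mapsto w^*(x_0)$ has a minimum there, so its derivative vanishes. On the other hand, (1.2) shows that $y^*-t\psi$ is optimal for the target $z-t(\alpha\Delta^2\psi+\psi)$ for all $t\ge0$. The derivative in this direction equals $1$, a contradiction. ∎

By (3.13), $\|\varphi_\zeta\|_a\le\|T\zeta\|_*$. Under (S) and (N), the map $T\zeta\mapsto\varphi_\zeta$ therefore extends to a linear contraction $G\mapsto\varphi^G$ from $H^*$ to $H$. The dual state $\varphi^G$ is the sensitivity of the goal, in the sense of strict differentiability.

**Corollary 3.8.** *Assume (S) and (N) for the target $z$. Let $y_1,y_2$ be the optimal states for the targets $z+k_1$, $z+k_2\in L^2(\Omega)$, and let $t=\|k_1\|_0+\|k_2\|_0$. Then*

$$
|G(y_1)-G(y_2)-(k_1-k_2,\varphi^G)|\lesssim\kappa_G(t)\,\|k_1-k_2\|_0 .
$$

*Proof.* Lemma 2.1 for the perturbed targets gives $F(y_j;\zeta)=-(k_j,\rho w_j+\xi\cdot\nabla w_j)$, where $w_j=b-y_j$. Since $F$ is quadratic,

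$$
F(y_1;\zeta)-F(y_2;\zeta)=\big\langle F'\big(\tfrac12(y_1+y_2);\zeta\big),y_1-y_2\big\rangle .
$$

With (2.4) and the Lipschitz continuity of $z\mapsto y^*$, we obtain

$$
|\langle T\zeta,y_1-y_2\rangle-(k_1-k_2,\varphi_\zeta)|\lesssim t\,\|\zeta\|_Z\|k_1-k_2\|_0 .
$$

Use $\|\varphi_\zeta-\varphi^G\|_a\le\|T\zeta-G\|_*$ and take the infimum over $\zeta$. ∎

### 3.5. Regular case

In this and the next subsection we assume that $q$ is $C^\infty$ near $\mathcal A$, and that $G$ is given near $\mathcal A$ by a $C^\infty$ density $G_0$. Examples are smooth averages of the state or the control, and values of the state at inactive points.

We also assume that $\Sigma=\partial\mathcal A$ is a closed $C^\infty$ hypersurface. Let $d$ be the signed distance to $\Sigma$, let $\nu=\nabla d$, and let $[\cdot]$ denote the jump from $d<0$ to $d>0$. Since $w=|\nabla w|=0$ on $\Sigma$, the function $w$ is smooth up to $\Sigma$ from each side. It is $C^2$ across $\Sigma$ by Lemma 3.3. Hence, as in [4],

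$$
\lambda=q\,1_{\mathcal A}\,dx+\theta\,dS,\qquad\theta=\alpha[\partial_\nu^3w].
$$

Below, functions on $\Sigma$ are extended constantly along normals, and vector fields are cut off outside a thin neighborhood of $\Sigma$.

**Theorem 3.9.** *Under these assumptions, let $\mathcal A$ be the closure of an open set, with $q>0$ on $\mathcal A$ and $\theta>0$ on $\Sigma$. Then $\inf_Z\beta\lesssim\eta^{12/7}$ for $\eta\le1$.*

*Proof.* Let $d>0$ outside $\mathcal A$. There, $w=\theta d^3/(6\alpha)+O(d^4)$. Let $\varphi\in H$ vanish on $\mathcal A$ and satisfy $a(\varphi,\psi)=G(\psi)$ for all $\psi\in H$ vanishing on $\mathcal A$. Near $\Sigma$ this is a clamped plate problem, so $\varphi$ is smooth up to $\Sigma$. Green's formula gives, for all $\psi\in H$,

$$
G(\psi)=a(\varphi,\psi)+\int_{\mathcal A}G_0\psi\,dx+\int_\Sigma(\sigma_0\psi+\sigma_1\partial_\nu\psi)\,dS,\tag{3.14}
$$

with $\sigma_0$ smooth and $\sigma_1=\alpha[\partial_\nu^2\varphi]$. Put $\xi_0=\sigma_1/\theta$ and $\rho_0=(\sigma_0-q\xi_0)/\theta$.

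Outside $\mathcal A$ let

$$
\xi=(\xi_0+\xi_1d)\nu,\qquad\rho=(\varphi-\xi\cdot\nabla w)/w .
$$

The numerator is $O(d^3)$, so $\rho$ is smooth up to $\Sigma$. Its trace is an affine function of $\xi_1$ with slope $-3$. We choose $\xi_1$ so that the trace equals $\rho_0$.

Inside $\mathcal A$ let

$$
\xi=(\xi_0+\xi_1^-d+\xi_2^-d^2)\nu,\qquad\rho=\big(G_0+\operatorname{div}(q\xi)\big)/q .
$$

Choose first $\xi_1^-$ and then $\xi_2^-$ so that $\rho$ and $\partial_\nu\rho$ are continuous across $\Sigma$. Then $\rho\in H$ and $\varphi=\rho w+\xi\cdot\nabla w$. An integration by parts over $\mathcal A$ turns (3.14) into

$$
G(\psi)=a(\varphi,\psi)+\int(\rho\psi+\xi\cdot\nabla\psi)\,d\lambda .
$$

The field $\xi$ may have a kink on $\Sigma$, which we remove inside $\mathcal A$. Take $k\in C^\infty((-\infty,0])$ supported in $[-1,0]$, with $k(0)=0$, $k'(0)=1$ and $\int k=0$. For small $\delta$ set

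$$
\xi^\delta=\xi+1_{\mathcal A}\,(\xi_1-\xi_1^-)\,\delta\,k(d/\delta)\,\nu,\qquad\zeta^\delta=(\rho,\xi^\delta).
$$

Then $\|\zeta^\delta\|_Z\lesssim\delta^{-1}$ and $\varphi_{\zeta^\delta}=\varphi$. In normal coordinates $(x',t)$,

$$
\langle T\zeta^\delta-G,\psi\rangle=\int_{\mathcal A}q\,(\xi^\delta-\xi)\cdot\nabla\psi\,dx=\delta\int_\Sigma\int_{-\delta}^0k(t/\delta)\,\Psi(x',t)\,dt\,dS,
$$

where $\Psi$ is a smooth multiple of $\partial_\nu\psi$. As $k$ has mean zero, the right-hand side is bounded in modulus by

$$
C\delta^2\int_\Sigma\int_{-\delta}^0|\partial_t\Psi|\,dt\,dS\lesssim\delta^{5/2}\|\psi\|_a .
$$

Thus $\kappa_G(\eta)\lesssim\delta^{5/2}+\eta/\delta$. Choose $\delta\sim\eta^{2/7}$ and apply Lemma 3.1. ∎

### 3.6. Nonregular case

**Theorem 3.10.** *Under the assumptions at the beginning of section 3.5, let $\mathcal A=\Sigma$, with $\theta>0$ and $\Delta w>0$ on $\Sigma$. Then $T\zeta=G$ has a solution $\zeta\in Z$, and $\inf_Z\beta\lesssim\eta^2$.*

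*Proof.* Now $w=v|_\Sigma\,d^2/2+O(|d|^3)$. Let $\varphi\in H$ vanish on $\Sigma$ and satisfy

$$
a(\varphi,\psi)+\int_\Sigma\frac\theta v\,\partial_\nu\varphi\,\partial_\nu\psi\,dS=G(\psi)\qquad\forall\psi\in H\text{ with }\psi|_\Sigma=0 .
$$

This is a coercive transmission problem with smooth coefficients, so $\varphi$ is smooth up to $\Sigma$ from both sides. Formula (3.14) holds without the volume term, and

$$
\sigma_1=\alpha[\partial_\nu^2\varphi]=\theta\xi_0,\qquad\xi_0:=\partial_\nu\varphi/v .
$$

Let

$$
\xi=(\xi_0+\xi_1d+\xi_2\,d|d|)\nu\in W^{2,\infty},\qquad\rho=(\varphi-\xi\cdot\nabla w)/w .
$$

The numerator is $O(d^2)$, and the jump of its second normal derivative is $[\partial_\nu^2\varphi]-\xi_0[\partial_\nu^3w]=0$. Hence $\rho$ is continuous across $\Sigma$ and smooth up to $\Sigma$ from both sides.

The trace of $\rho$ is independent of $\xi_2$ and affine in $\xi_1$ with slope $-2$. The jump $[\partial_\nu\rho]$ is affine in $\xi_2$ with slope $-4$. We may therefore arrange that $\rho=\sigma_0/\theta$ and $[\partial_\nu\rho]=0$ on $\Sigma$. Then $\zeta=(\rho,\xi)\in Z$ and $\varphi_\zeta=\varphi$, and (3.3) and (3.14) give $T\zeta=G$. Thus $\kappa_G(\eta)\le\eta\|\zeta\|_Z$, and Lemma 3.1 applies. ∎

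## 4. Use in an adaptive algorithm

The results above concern the step ESTIMATE of the loop

$$
\text{SOLVE}\ \Longrightarrow\ \text{ESTIMATE}\ \Longrightarrow\ \text{MARK}\ \Longrightarrow\ \text{REFINE}.
$$

They do not depend on how SOLVE is carried out. Errors from discretization, regularization and inexact iteration are treated together. For the piecewise linear scheme of [15], one first reconstructs a state in $H$, for example by a $C^1$ finite element solution of the state equation with the discrete control.

Let $Z_1\subset Z_2\subset\cdots\subset Z$ be finite dimensional spaces whose union approximates every element of $H\times C_c^\infty(\Omega)^n$ in the norm of $Z$. On level $k$, ESTIMATE proceeds as follows.

1. Compute $\tilde y_k\in H$ and $\eta_k\ge\|y^*-\tilde y_k\|_a$, for example by Remark 2.1.
2. Minimize the convex function $\beta$ from (2.6) over $Z_k$, obtaining $\zeta_k$ and $\beta_k=\beta(\zeta_k)$.
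3. Return the interval with center $G(\tilde y_k)+F(\tilde y_k;\zeta_k)$ and radius $\beta_k$.

No step requires an approximation of $\mathcal A$ or a distinction between the regular and the nonregular case.

**Corollary 4.1.** *The interval always contains $G(y^*)$. If (S) and (N) hold and $0<\eta_k\to0$, then $\beta_k=o(\eta_k)$. If in addition $|G(y^*)-G(\tilde y_k)|\gtrsim\eta_k$, then the estimator is asymptotically exact:*

$$
\frac{F(\tilde y_k;\zeta_k)}{G(y^*)-G(\tilde y_k)}\to1 .
$$

*Proof.* The first claim is Theorem 2.2. Given $\varepsilon>0$, Theorem 3.2 and the boundedness of $T$ provide $k_0$ and $\zeta\in Z_{k_0}$ with $\|G-T\zeta\|_*<\varepsilon$. By (2.4), $\beta_k/\eta_k\le\varepsilon+3\eta_k\|\zeta\|_Z$ for $k\ge k_0$. This proves the second claim, and the third follows from (2.6). ∎

For a nonlinear goal $\mathcal G$ whose derivative is Lipschitz on $H$ with constant $L$, take $G=\mathcal G'(\tilde y_k)$, replace $G(\tilde y_k)$ by $\mathcal G(\tilde y_k)$ in the center, and add $L\eta_k^2/2$ to the radius. Corollary 4.1 remains valid because $\mathcal G'(\tilde y_k)\to\mathcal G'(y^*)$.

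The integrand in (2.1) splits $F(\tilde y_k;\zeta_k)$ into element contributions that can be used in MARK. We make no claim about the convergence rate or the cost of the resulting loop, and we do not claim that (N) is necessary or that the exponent $12/7$ is sharp.
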